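# The Subdifferential as Fisher Information: Efficient Minimization of Subanalytic Convex Functions From Noisy Values

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how accurately a convex function on a box can be minimized from $n$ noisy values when neither differentiability nor curvature is assumed. Under sub-Gaussian martingale noise, a single procedure locates a minimizer of every continuous subanalytic convex function to within $n^{-1/2+o(1)}$. For a unique interior minimizer and noise of known constant variance, we find the exact mean square efficiency bound and attain it. The rate $n^{-1/2}$ is available precisely along the span of the subdifferential, and covariance matrices of distributions on the subdifferential play the role of Fisher information. We also determine the coefficient of $n^{-1/2}$ in the optimality gap, up to a logarithmic factor in the dimension and asymmetry of a face of the subdifferential. All results are asymptotic for a fixed function. The lower bounds concern Gaussian noise and local translations of that function.

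**Index Terms**—Asymptotic efficiency, convex analysis, optimal design, simultaneous perturbation, subgradient.

## I. INTRODUCTION

The Kiefer–Wolfowitz algorithm [14] and simultaneous perturbation stochastic approximation (SPSA) [19] minimize a function from noisy measurements of its values. Their accuracy is well understood when the function is smooth and its Hessian is nonsingular. With three derivatives, SPSA is asymptotically normal at the rate $n^{-1/3}$. More derivatives allow exponents closer to $1/2$ [8], but no finite order of smoothness allows $1/2$ itself [17].

He, Fu, and Marcus [11] took up the nondifferentiable convex case, which arises in capacity allocation with discrete demand. They stressed problems whose minimizer lies on a kink. Their note deals with convergence alone, and it leaves a basic question open. How accurately can such a minimizer be found, and which feature of the kink decides this?

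Existing results do not settle the question. For general convex functions, the optimality gap can be made of order $n^{-1/2}$, up to logarithms and a power of the dimension [1], [9], [22]. This locates the minimizer only to about $n^{-1/4}$ under quadratic growth, and $n^{-1/8}$ under quartic growth. Exact efficiency bounds for constrained and nonsmooth problems appear in [6] and [4], but they assume gradient measurements and a smooth active manifold. Root-$n$ estimation of a kink is classical in parametric two-phase regression [12].

Our setting is as follows. We minimize $f$ over $H=[-1,1]^r$. An algorithm chooses $\theta_k\in H$ from the past and its own randomization, and observes

$$F_k=f(\theta_k)+\phi_k,\qquad k=1,\dots,n .$$

It then returns $\hat\theta_n\in H$. Let $\theta^*$ be the minimizer of least norm. We use the following conditions, where $\mathcal F_k$ contains everything known when $\theta_k$ has been chosen.

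- A.1) $f$ is continuous and convex on $H$.
- A.2) The graph of $f$ is subanalytic.
- A.3) The minimizer is unique and lies in the interior of $H$.
- B.1) $E[\phi_k\mid\mathcal F_k]=0$, and $E[e^{s\phi_k}\mid\mathcal F_k]\le e^{\bar\sigma^2s^2/2}$ for all $s$ and some finite $\bar\sigma$.
- B.2) $E[\phi_k^2\mid\mathcal F_k]=\sigma^2$ for a known $\sigma>0$.

Condition A.2) holds for semialgebraic functions and for finite maxima of functions analytic near $H$. In particular, it covers values of linear, quadratic, and semidefinite programs averaged over finitely many demand scenarios. It does not require an active manifold, strict complementarity, or quadratic growth.

We prove three results, none of whose algorithms needs any information about $f$.

1. Under A.1), A.2), and B.1), $\theta^*$ can be estimated to within $n^{-1/2+o(1)}$.
2. Under all five conditions, put $K=\partial f(\theta^*)$. The component of $\theta^*$ in the span of $K$ can be estimated at the rate $n^{-1/2}$, with a normal limit. The limiting covariance is $\sigma^2$ times the inverse covariance of an optimally chosen distribution on $K$. Under Gaussian noise, and in the local minimax sense of Section V, the resulting mean square error is exactly optimal and no other component admits this rate.
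3. Under the same conditions, the expected optimality gap is at most $(\sigma w(K)+o(1))/\sqrt n$ for an explicit Gaussian width $w(K)\le r$. A lower bound matches this up to a logarithmic factor that depends only on $K$. The coefficient vanishes exactly when $0$ is an extreme point of $K$.

A kink therefore makes the minimizer easier to locate. It is also the only source of an $n^{-1/2}$ term in the optimality gap.

The algorithm first applies Richardson extrapolation, in the spirit of [8], to the optimal values of perturbed problems. It then perturbs all coordinates simultaneously and makes a one-step regression correction, in the manner of Le Cam [21, Sec. 5.7]. We use optimal design theory [15] and the van Trees argument [10]. Gaussian widths were used as design criteria for linear bandits in [13]. The Appendix adapts stochastic localization arguments from [7] and [3].

The algorithm works in stages and is not the SPSA recursion. The sample size at which the asymptotics take hold depends on $f$ and $r$ and is extremely large. Our aim is to identify the statistical limit.

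## II. SUBDIFFERENTIAL AND REFORMULATION AS A DESIGN PROBLEM

Write $h_K(x)=\max_{a\in K}a^Tx$. Under A.3), the set $K=\partial f(\theta^*)$ is compact and convex, it contains $0$, and $h=h_K$ is the directional derivative of $f$ at $\theta^*$ [18, Th. 23.4].

We use A.2) through two standard facts [2], [5]. Functions obtained from $f$ by finitely many algebraic operations, limits, and suprema or infima over sets so defined are globally subanalytic. A bounded globally subanalytic function of $s\in(0,1)$ equals, for small $s$, a convergent power series in $s^{1/q}$ for some integer $q\ge1$.

Define

$$\Phi(s,y)=\min_{\theta\in H}\{f(\theta)+s|\theta|^2+y^T\theta\},\qquad \psi_i(s)=\frac{\Phi(s,s^2e_i)-\Phi(s,0)}{s^2}.$$

*Lemma 1:* Assume A.1) and A.2). Then $f$ is Hölder continuous, and there are $q\ge 1$ and $s_0\in(0,1)$ such that

$$\psi_i(s)=\theta_i^*+\sum_{j\ge1}c_{ij}s^{j/q},\qquad 0<s\le s_0, \tag{1}$$

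with absolute convergence. If A.3) also holds, then for some $\beta>0$

$$f(\theta^*+x)=f(\theta^*)+h(x)+O(|x|^{1+\beta}). \tag{2}$$

*Proof:* Let $\theta'$ attain $\Phi(s,s^2e_i)$ and let $\theta''$ attain $\Phi(s,0)$. Then $\theta_i'\le\psi_i(s)\le\theta_i''$. Both points satisfy

$$f(\theta)+s|\theta|^2\le f(\theta^*)+s|\theta^*|^2+2s^2 .$$

Their limit points as $s\to0$ therefore minimize $f$ and have norm at most $|\theta^*|$. Hence $\psi_i(s)\to\theta_i^*$, and the series expansion gives (1).

The modulus of continuity of $f$ is globally subanalytic and tends to zero. The same is true of

$$\max_{|u|=1}\left|\frac{f(\theta^*+su)-f(\theta^*)}{s}-h(u)\right|$$

by Dini's theorem. Both are therefore bounded by a multiple of a positive power of $s$. ∎

Let $V$ be the span of $K$, and let $P$ be the orthogonal projection onto $V$. A *design* is a probability distribution $\xi$ on $K$ whose covariance matrix $C_\xi$ has range $V$. Let $C_\xi^+$ be the pseudoinverse, and let $Z_\xi\sim N(0,C_\xi^+)$. For a matrix $W\succeq0$, define

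$$v(K,W)=\inf_\xi\operatorname{tr}(WC_\xi^+),\qquad w(K)=\inf_\xi\inf_{b\in\mathbb R^r}E\,h(b+Z_\xi).$$

Let $K_0$ be the face of $K$ that contains $0$ in its relative interior, and put $d=\dim K_0$. If $d\ge1$, let $\lambda\ge1$ be the least number with $-K_0\subset\lambda K_0$.

We use two elementary facts repeatedly. The covariance of a mixture dominates the mixture of the covariances. The expectation of a convex function of a Gaussian vector with a given mean increases with its covariance.

*Lemma 2:*

a) If $W\succ0$, the infimum defining $v(K,W)$ is attained, and all optimal designs have the same covariance $C_W$.

b) For every integrable random vector $Z$,

$$\inf_bE\,h(b+Z)=\max\{E[A^TZ]:A\in K_0,\ EA=0\}=\inf_bE\,h_{K_0}(b+Z). \tag{3}$$

c) $w(K)\le d$, and $w(K)>0$ if $d\ge1$.

*Proof:* a) The covariance matrices of distributions on $K$ form a compact set. On matrices with range $V$, the function $C\mapsto\operatorname{tr}(WC^+)$ is decreasing and strictly convex, and it tends to infinity as $C$ degenerates. This gives existence. Mixing two optimal designs gives uniqueness.

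b) We have $Eh(b+Z)=\max_AE[A^T(b+Z)]$, where $A$ ranges over the $K$-valued random vectors. That set is convex and weak-star compact. By the minimax theorem, the infimum over $b$ equals the maximum of $E[A^TZ]$ subject to $EA=0$.

A mean lies in the relative interior of the convex hull of the support, so $EA=0$ forces $A\in K_0$. This proves the first equality. The same argument applied to $K_0$ proves the second.

c) By the equivalence theorem [15], some distribution $\xi_0$ on $K_0$ has mean $\bar a$ and covariance $C_0$ of rank $d$, with

$$(a-\bar a)^TC_0^+(a-\bar a)\le d\qquad\text{for all }a\in K_0 .$$

Mix $\xi_0$ with an arbitrary design, giving the latter weight $\eta$. The resulting design $\xi$ has $C_\xi\succeq(1-\eta)C_0$, so $E|C_0^{1/2}Z_\xi|^2\le d/(1-\eta)$. For $A$ as in (3), the Cauchy–Schwarz inequality gives

$$E[A^TZ_\xi]=E[(A-\bar a)^TZ_\xi]\le d/\sqrt{1-\eta}.$$

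Let $\eta\to0$. Finally, if $d\ge1$, then $\pm a\in K$ for some $a\ne0$, so $h(x)\ge|a^Tx|$. Since the matrices $C_\xi$ are bounded, $w(K)>0$. ∎

To exclude superefficiency, we measure performance uniformly over nearby functions. Under A.3), take $M$ so large that the ball of radius $2/M$ about $\theta^*$ lies in $H$, and take $n>M^4$. Let $\mathcal N_n(M)$ be the set of continuous convex functions $g$ on $H$ such that $\sup_H|g-f|\le M/\sqrt n$ and

$$g(\theta)=f(\theta-\tau)+\text{constant}\qquad\text{for }|\theta-\theta^*|\le1/M,$$

for some $|\tau|\le M/\sqrt n$. Such a $g$ has the unique minimizer $\theta_g=\theta^*+\tau$, and $\partial g(\theta_g)=K$. Note that $f\in\mathcal N_n(M)$.

Implied constants below never depend on $n$ or $g$. An event is *overwhelming* if its complement has probability $O(n^{-p})$ for every $p$. We write $\operatorname{polylog}n$ for a fixed power of $\log n$. For sample sizes too small for a construction to make sense, the algorithm returns $0$.

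## III. BASIC LOCALIZATION ALGORITHM

Let $m=m_n$ be the largest integer such that, with $Q=m!$ and $N=mQ$,

$$(16Q)^N\le\log n .$$

Then $m\to\infty$ and $m\le\log\log n$. Hence $n^{1/m}$ is $n^{o(1)}$, yet it eventually exceeds every power of $\log n$. Put

$$\delta=n^{-1/2+1/m},\qquad\Lambda=n^{3/m}.$$

An *evaluation* is the average of $\lceil n^{1-1/m}\rceil$ measurements at one point. We will make only $\operatorname{polylog}n$ evaluations, which use $o(n)$ measurements in all. By B.1), with overwhelming probability each evaluation is within $\delta/2$ of the value being measured.

*Lemma 3:* Assume A.1) and A.2), and let $0<s\le1$ and $|y|\le1$. From $\operatorname{polylog}n$ adaptively chosen values of $f$, each with error at most $\delta$, one can compute $\Phi(s,y)$ with error at most $\delta\operatorname{polylog}n$.

*Proof:* First let $u$ be a convex function on an interval, available with error $\epsilon\ge\delta$. Evaluate it at the two trisection points, and discard the outer third next to the larger observed value.

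Suppose the left third is discarded, and call the points $x_1<x_2$. Then $u(x_1)\ge u(x_2)-2\epsilon$. By convexity, $u\ge u(x_1)-2\epsilon$ on the discarded part. The minimum over the interval thus rises by at most $2\epsilon$.

After $L=\lceil\log^2n\rceil$ rounds, return the observed value at the midpoint. Its error as an estimate of the original minimum is at most $(2L+1)\epsilon$ plus the oscillation of $u$ on the final interval. For a fixed Hölder bound and large $n$, that oscillation is below $\delta$.

Now nest this search over the $r$ coordinates. The partial minima of $f(\theta)+s|\theta|^2+y^T\theta$ are convex and share a Hölder bound. The nested search uses $(2L+1)^r$ values and has error at most $(2L+2)^r\delta$. ∎

Define weights $\omega_0,\dots,\omega_N$ by

$$\sum_{l=0}^N\omega_lx^l=\prod_{j=1}^N\frac{x-2^{-j/Q}}{1-2^{-j/Q}} .$$

Let $s=n^{-1/(2m)}$. Use Lemma 3 to obtain estimates $\hat\psi_i(2^{-l}s)$, and set

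$$z_i=\sum_{l=0}^N\omega_l\,\hat\psi_i(2^{-l}s),\qquad i=1,\dots,r. \tag{4}$$

Project $z$ onto $H$ if necessary.

*Proposition 1:* Assume A.1), A.2), and B.1), and fix $M$. Suppose the measurements are taken from any function $g$ with $\sup_H|g-f|\le M/\sqrt n$. The estimate (4) uses $o(n)$ measurements and, with overwhelming probability,

$$|z-\theta^*|\le\Lambda/\sqrt n=n^{-1/2+o(1)} .$$

*Proof:* With overwhelming probability, every evaluation is within $\delta$ of the corresponding value of $f$. The weights satisfy

$$\sum_l\omega_l=1,\qquad\sum_l|\omega_l|\le(4Q)^N,\qquad\sum_l\omega_l2^{-lj/Q}=0\quad(1\le j\le N).$$

The middle bound uses $1-2^{-1/Q}\ge1/(2Q)$.

Once $m\ge q$, the integer $q$ divides $Q$. The weights then remove every nonconstant term of (1) whose exponent is at most $m$. At each node, the remaining terms total $O((s/s_0)^m)=O(s_0^{-m}n^{-1/2})$. Since $m\le\log\log n$, their contribution to (4) is at most $n^{-1/2}\operatorname{polylog}n$.

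By Lemma 3, each $\hat\psi_i$ has error at most $4^Ns^{-2}\delta\operatorname{polylog}n$. These errors contribute at most

$$(16Q)^Nn^{1/m}\delta\operatorname{polylog}n\le n^{-1/2+2/m}\operatorname{polylog}n .$$

Both contributions are $o(\Lambda/\sqrt n)$. ∎

Running (4) with budgets $2,4,8,\dots$ and applying the Borel–Cantelli lemma gives convergence with probability 1 at the same rate.

## IV. CONVERGENCE OF THE PERTURBATION ALGORITHM

Assume A.1)–A.3), B.1), and B.2), and let the measurements come from $g\in\mathcal N_n(M)$. After dividing them by $\sigma$, we may take $\sigma=1$. Rescale around $z$ by setting

$$G(x)=\sqrt n\,g(z+x/\sqrt n),\qquad X=\sqrt n(\theta_g-z),\qquad\kappa=\sqrt n\min g .$$

By Proposition 1 and (2), with overwhelming probability $|X|\le2\Lambda$ and

$$G(x)=\kappa+h(x-X)+O(n^{-\beta/3})\qquad\text{for }|x|\le\Lambda^{22}. \tag{5}$$

Rescaled evaluations $\hat G(x)$ have error at most $\Lambda$. Any point that falls outside $H$ is projected onto $H$; for large $n$ this does not happen when $|X|\le2\Lambda$.

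The algorithm has two versions. The *location version* is given $W\succeq0$ and uses the loss $\ell(x)=x^TWx$. The *value version* uses the unknown loss $\ell=h$. Let $J=\lceil\log n\rceil$, and let $\Gamma$ denote a standard Gaussian vector.

**Step 1: Perturb.** Draw $\Delta_1,\dots,\Delta_J$ independently and uniformly from $[-1,1]^r$. Define vectors $\hat a_j$ by

$$\hat a_{j,i}=\frac{\hat G(\Lambda^{21}\Delta_j+\Lambda^{11}e_i)-\hat G(\Lambda^{21}\Delta_j-\Lambda^{11}e_i)}{2\Lambda^{11}} .$$

**Step 2: Estimate the loss.** In the location version, put $\hat\ell=\ell$. In the value version, take a $J^{-3}$-net of the unit sphere with $O(J^{3r})$ points, and put

$$\hat\ell(x)=|x|\,\Lambda^{-21}\big[\hat G(\Lambda^{21}u)-\hat G(0)\big],$$

where $u$ is a net point nearest to $x/|x|$.

**Step 3: Choose the design.** Let $n'$ be the remaining budget. Call a probability vector $p$ on $\{1,\dots,J\}$ *admissible* if every $p_j\ge J^{-2}$ and every $n'p_j$ is an integer. Let $\bar a_p$ and $\hat C_p$ be the mean and covariance of the $\hat a_j$ under $p$. Form $\hat C_p^\#$ by inverting the eigenvalues of $\hat C_p$ that are at least $1/\Lambda$ and replacing the others by zero.

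Choose an admissible $p$ and a vector $|b|\le J$ that minimize

$$E\,\hat\ell\big(b+(\hat C_p^\#)^{1/2}\Gamma\big) \tag{6}$$

to within $1/n$. In the location version, take $b=0$.

**Step 4: Measure and correct.** Take $n'p_j$ rescaled measurements at $x_j=\Lambda^6\Delta_j$. Let $Y_j$ be their average minus $\hat a_j^Tx_j$. Put

$$\hat X=b-\hat C_p^\#\sum_jp_j(\hat a_j-\bar a_p)Y_j . \tag{7}$$

Return $\hat\theta_n=z+\hat X/\sqrt n$ if $|\hat X|\le3\Lambda$, and return $z$ otherwise.

The next lemma shows that Step 4 is essentially a linear regression whose regressors are subgradients at the minimizer. Almost surely, $a_j=\nabla h(\Delta_j)$ exists and belongs to $K$. Let $C_p$ be the covariance of the $a_j$ under $p$.

*Lemma 4:* Fix a design $\xi$ and $\eta\in(0,1)$. With probability $1-O(J\Lambda^{-3})$, the following statements hold.

a) For every $j$, $|\hat a_j-a_j|\le\Lambda^{-7}$ and

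$$G(x_j)-\hat a_j^Tx_j=\kappa-a_j^TX+O(\Lambda^{-1}). \tag{8}$$

b) For every admissible $p$, the range of $C_p$ is $V$, $\|C_p^+\|=O(J)$, and $\|\hat C_p^\#-C_p^+\|=O(\Lambda^{-6})$.

c) Some admissible $p$ satisfies $C_p\succeq(1-\eta)C_\xi$.

*Proof:* a) Put

$$D_j(y)=h(\Delta_j+y)-h(\Delta_j)-a_j^Ty\ge0 .$$

The laws of $\Delta_j+y$ and $\Delta_j$ are within $O(|y|)$ in total variation, and $\nabla h$ is bounded. Hence $y\mapsto Eh(\Delta_j+y)$ has a Lipschitz gradient, and

$$ED_j(y)=O(|y|^2). \tag{9}$$

By (5), $\hat G(x)=\kappa+h(x)+O(\Lambda)$. With $\epsilon=\Lambda^{-10}$, the homogeneity of $h$ gives

$$\hat a_{j,i}-a_{j,i}=\frac{D_j(\epsilon e_i)-D_j(-\epsilon e_i)}{2\epsilon}+O(\Lambda^{-10}).$$

By (9) and Markov's inequality, $|\hat a_j-a_j|\le\Lambda^{-7}$ except with probability $O(\Lambda^{-3})$.

Next, (5) and Euler's identity $h(\Delta_j)=a_j^T\Delta_j$ give

$$G(x_j)=\kappa+a_j^Tx_j-a_j^TX+\Lambda^6D_j(-X/\Lambda^6)+O(n^{-\beta/3}).$$

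The vector $\Delta_j$ is independent of $X$. When $|X|\le2\Lambda$, the term containing $D_j$ has conditional mean $O(\Lambda^{-4})$. It is therefore at most $\Lambda^{-1}$ except with probability $O(\Lambda^{-3})$. A union bound over $j$ proves a).

b) Let $\nu$ be the law of $a_1$. Euler's identity shows that $\operatorname{supp}\nu\subset K$ has the same support function as $K$ on a dense subset of the cube. Thus $K$ is the convex hull of $\operatorname{supp}\nu$. Since $0\in K$, the covariance of $\nu$ has range $V$.

By Hoeffding's inequality, the empirical covariance of $a_1,\dots,a_J$ dominates a fixed positive multiple of $P$, except with probability $O(n^{-c})$ for some $c>0$. Every admissible $p$ contains the uniform distribution as a mixture component of weight $1/J$. Hence $\|C_p^+\|=O(J)$.

By a), $\|\hat C_p-C_p\|=O(\Lambda^{-7})$. The threshold $1/\Lambda$ therefore separates the two groups of eigenvalues correctly, and $\|\hat C_p^\#-C_p^+\|=O(J^2\Lambda^{-7})$.

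c) By Carathéodory's theorem, replace $\xi$ by a finitely supported distribution with the same first two moments. Then split each atom into a convex combination of points of $\operatorname{supp}\nu$. This can only increase the covariance.

Except with probability $O(n^{-c})$, a fixed small neighborhood of each resulting atom contains some $a_j$. Move the atom to that point, and adjust the weights by $O(1/J)$ in total to make them admissible. All the points lie in $V$, where $C_\xi$ is positive definite, so c) follows.

Finally, $n^{-c}=o(\Lambda^{-3})$. ∎

*Proposition 2:* Assume A.1)–A.3), B.1), and B.2), and fix $M$.

a) The location version satisfies

$$\limsup_{n\to\infty}\sup_{g\in\mathcal N_n(M)}n\,E_g\big|W^{1/2}P(\hat\theta_n-\theta_g)\big|^2\le\sigma^2v(K,W).$$

If $W\succ0$, then under $f$

$$\sqrt n\,P(\hat\theta_n-\theta^*)\Rightarrow N(0,\sigma^2C_W^+).$$

b) The value version satisfies

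$$\limsup_{n\to\infty}\sup_{g\in\mathcal N_n(M)}\sqrt n\,E_g\big[g(\hat\theta_n)-\min g\big]\le\sigma w(K)\le\sigma d .$$

*Proof:* Take $\sigma=1$. The rescaled losses are always $O(n)$, so complements of overwhelming events contribute $o(1)$. When $|X|\le2\Lambda$, the truncation in Step 4 makes the losses $O(\Lambda^2)$. The exceptional event of Lemma 4 therefore contributes $O(J/\Lambda)=o(1)$.

Condition on Steps 1–3, on the good event of Lemma 4. The constant $\kappa$ cancels in (7), and (8) gives

$$\hat X-PX=b-\hat C_p^\#\zeta+O(J/\Lambda),\qquad\zeta=\frac{\sqrt n}{n'}\sum_k(\hat a_{j(k)}-\bar a_p)\phi_k . \tag{10}$$

The sum runs over the measurements of Step 4, and $j(k)$ is the index of the point measured at time $k$. By B.1), with overwhelming probability no truncation occurs.

The vector $\zeta$ has mean zero and covariance $(n/n')\hat C_p$. Moreover, $n/n'-1$ is smaller than every negative power of $\log n$. Thus $\hat C_p^\#\zeta$ has covariance $C_p^++o(1)$.

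The increments of $\zeta$ have nonrandom conditional covariances, and their conditional third absolute moments are $O(n^{-3/2})$. Smooth a 1-Lipschitz test function at scale $\rho$, and replace the increments one at a time by Gaussian vectors, following Lindeberg. The error is $O(\rho+n^{-1/2}\rho^{-2})$. Take $\rho=n^{-1/6}$ and use $\|\hat C_p^\#\|=O(J)$. It follows that the conditional law of $\hat X-PX$ is within Wasserstein-1 distance $o(1)$ of $N(b,C_p^+)$.

In both versions, the conditional expected loss is now

$$E\,\ell\big(b+(C_p^+)^{1/2}\Gamma\big)+o(1). \tag{11}$$

For the location version, this follows from the covariance calculation. For the value version, it follows from the Wasserstein bound, (5), and $h(x)=h(Px)$.

By (5), $|\hat\ell(x)-\ell(x)|=O(J^{-3}|x|)$. Together with Lemma 4b), this shows that (6) and (11) differ by $o(1)$, uniformly over the allowed pairs $(p,b)$. By Lemma 4c), the chosen pair makes (11) at most

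$$E\,\ell\big(b'+(1-\eta)^{-1/2}Z_\xi\big)+o(1)$$

for any fixed $b'$, with $b'=0$ in the location version. Let $n\to\infty$, then let $\eta\to0$, and take the infimum over $\xi$ and $b'$. This proves both bounds.

If $W\succ0$, the same argument shows that $\operatorname{tr}(WC_p^+)\to v(K,W)$ in probability. By compactness and Lemma 2a), $C_p\to C_W$ in probability. The conditional normal approximation then gives the limit law. ∎

For example, let $f(\theta)=\sum_if_i(\theta_i)$, where the slope of $f_i$ jumps by $\gamma_i>0$ at $\theta_i^*$. Then $K$ is a box, and every design satisfies

$$(C_\xi^{-1})_{ii}\ge1/(C_\xi)_{ii}\ge4/\gamma_i^2 .$$

The uniform design on the vertices attains equality for all $i$ at once. It is the law of $\nabla h(\Delta)$ for the symmetric Bernoulli perturbation $\Delta$ of SPSA. Each coordinate then has limiting variance $4\sigma^2/\gamma_i^2$, just as if the whole budget had been spent on that coordinate.

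## V. LOWER BOUNDS

In this section the noises are independent $N(0,\sigma^2)$ variables. For a loss $L_n(\hat\theta_n,g)$, define the local minimax risk

$$\mathcal R[L_n]=\sup_M\liminf_{n\to\infty}\inf_{\text{algorithms}}\sup_{g\in\mathcal N_n(M)}E_g\,L_n(\hat\theta_n,g).$$

The infimum covers all adaptive randomized algorithms, including those that know $f$ and $M$. Write $\mathcal R_{\rm val}=\mathcal R[\sqrt n(g(\hat\theta_n)-\min g)]$.

Translating all of $f$ would not give a sharp bound, since steep slopes far from $\theta^*$ would reveal the translation. The next lemma moves the kink without giving away this extra information. Let $K_\eta$ be the closed $\eta$-neighborhood of $K$.

*Lemma 5:* Assume A.1) and A.3), and let $\eta>0$. There are $\rho>0$ and continuous convex functions $f_\tau$ on $H$, with $f_0=f$, such that:

a) for each $\theta$, the map $\tau\mapsto f_\tau(\theta)$ is Lipschitz, and its gradient lies in $-K_\eta$ wherever it exists;

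b) $f_\tau(\theta)=f(\theta-\tau)$ whenever $|\theta-\theta^*|\le\rho$ and $|\tau|\le\rho$.

*Proof:* Let $f^*(a)=\max_{\theta\in H}\{a^T\theta-f(\theta)\}$, and let $\Pi$ be the projection onto $K_\eta$. Define

$$f_\tau(\theta)=\sup_a\{a^T\theta-f^*(a)-\tau^T\Pi(a)\}. \tag{12}$$

This function is finite, convex, and lower semicontinuous on the polytope $H$. It is therefore continuous there [18, Th. 10.2]. Biconjugation gives $f_0=f$. As a function of $\tau$, it is a supremum of affine functions with slopes in $-K_\eta$, which proves a).

By upper semicontinuity of $\partial f$, choose $\rho$ so that the ball of radius $3\rho$ about $\theta^*$ is interior to $H$ and $\partial f\subset K_\eta$ on it. Put $y=\theta-\tau$. Taking $a\in\partial f(y)$ in (12) gives $f_\tau(\theta)\ge f(y)$.

For the reverse inequality, write the expression in (12) as

$$a^Ty-f^*(a)+\tau^T(a-\Pi(a)).$$

It is at most $f(y)$ if $a\in K_\eta$. Otherwise, let $u$ be the unit vector along $a-\Pi(a)$. Since $\Pi(a)$ maximizes $u^Ta'$ over $a'\in K_\eta$,

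$$f(y+|\tau|u)\le f(y)+|\tau|\,u^T\Pi(a).$$

Using the point $y+|\tau|u$ in the definition of $f^*$ now gives

$$a^Ty-f^*(a)\le f(y)-|\tau|\,|a-\Pi(a)| .$$

The expression is again at most $f(y)$. ∎

If $f$ satisfies A.2), then so does each $f_\tau$. The lower bounds below therefore hold even against subanalytic alternatives alone.

*Lemma 6:* Assume A.1) and A.3), let $\sigma=1$, and fix $\eta>0$. There is an $M$ with the following property for all large $n$. For every algorithm, there are a random $g\in\mathcal N_n(M)$, a nonrandom design $\xi$, and a random vector $S$ such that $Z=\sqrt n(\hat\theta_n-\theta_g)$ satisfies

$$E\nabla\chi(Z)=E[\chi(Z)S]\quad\text{for all smooth }\chi, \tag{13}$$

$$E[SS^T]\preceq\mathcal I:=(1+\eta)C_\xi+\eta(I-P). \tag{14}$$

*Proof:* Apply Lemma 5 with a small parameter $\epsilon$. Let $(T,U)\in\mathbb R^{r}\times\mathbb R$ have a compactly supported $C^1$ density $\pi$ with Fisher information at most $\epsilon I$. A dilated product of squared cosine densities will do. Put

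$$g=f_{T/\sqrt n}+U/\sqrt n .$$

For a suitable $M$ and large $n$, this function belongs to $\mathcal N_n(M)$, and $Z=\sqrt n(\hat\theta_n-\theta^*)-T$.

For fixed data and algorithm randomization, the joint density is Lipschitz and compactly supported in $(T,U)$. Its scores are

$$S_T=\nabla_T\log\pi-\frac1{\sqrt n}\sum_k\phi_kA_k,\qquad S_U=\partial_U\log\pi+\frac1{\sqrt n}\sum_k\phi_k .$$

Here $A_k\in K_\epsilon$ is determined by $T$ and $\theta_k$. Integration by parts gives $E[\chi(Z)S_T]=E\nabla\chi(Z)$ and $E[\chi(Z)S_U]=0$. There is no integrability issue, since $Z$ is bounded for fixed $n$.

Put $\bar a=n^{-1}\sum_kEA_k$ and $S=S_T+\bar aS_U$. Then (13) holds. By orthogonality of martingale differences,

$$E[SS^T]=\frac1n\sum_kE\big[(A_k-\bar a)(A_k-\bar a)^T\big]+O(\epsilon).$$

Let $\xi'$ be the average law of the projections of the $A_k$ onto $K$. The last matrix is at most $\operatorname{Cov}(\xi')+c_1\epsilon I$, where $c_1$ depends only on $K$.

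Fix a design $\xi_1$, and choose $c_2>0$ with $c_1P\preceq c_2C_{\xi_1}$. The design $\xi=(\xi'+c_2\epsilon\xi_1)/(1+c_2\epsilon)$ satisfies

$$\operatorname{Cov}(\xi')+c_1\epsilon P\preceq(1+c_2\epsilon)C_\xi .$$

Taking $\epsilon$ small gives (14). ∎

*Lemma 7:* Let $Z$ be a bounded random vector in $\mathbb R^d$ that satisfies (13) with $E[SS^T]\preceq I$. Let $\mathcal K$ be a convex body with $0$ in its interior and $-\mathcal K\subset\lambda\mathcal K$. Then, for an absolute constant $c>0$,

$$E\,h_{\mathcal K}(Z)\ge\frac{c}{\sqrt{\log(2d\lambda)}}\inf_bE\,h_{\mathcal K}(b+\Gamma).$$

The proof is in the Appendix.

*Proposition 3:* Assume A.1)–A.3) and Gaussian noise.

a) For every $W\succeq0$,

$$\mathcal R\big[n|W^{1/2}P(\hat\theta_n-\theta_g)|^2\big]=\sigma^2v(K,W).$$

b) If $a\notin V$, then $\mathcal R\big[n(a^T(\hat\theta_n-\theta_g))^2\big]=\infty$.

c) If $d=0$, then $\mathcal R_{\rm val}=0$. If $d\ge1$, then for an absolute constant $c>0$,

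$$0<\frac{c\,\sigma w(K)}{\sqrt{\log(2d\lambda)}}\le\mathcal R_{\rm val}\le\sigma w(K).$$

The lower bounds do not require A.2).

*Proof:* Proposition 2 and Lemma 2c) give the upper bounds and the positivity of $w(K)$. For the lower bounds, take $\sigma=1$ and use Lemma 6.

Linear test functions in (13) give $E[ZS^T]=I$. The matrix Cauchy–Schwarz inequality then yields

$$E[ZZ^T]\succeq\mathcal I^{-1}=(1+\eta)^{-1}C_\xi^++\eta^{-1}(I-P).$$

Letting $\eta\to0$ proves a) and b).

For c), convexity gives $\sqrt n(g(\hat\theta_n)-\min g)\ge h_{K_0}(Z)$. Let the rows of the $d\times r$ matrix $P_0$ be an orthonormal basis of the span of $K_0$. Put

$$\Sigma=P_0\mathcal I^{-1}P_0^T,\qquad\tilde Z=\Sigma^{-1/2}P_0Z,\qquad\tilde S=\Sigma^{-1/2}P_0\mathcal I^{-1}S .$$

By the chain rule, $(\tilde Z,\tilde S)$ satisfies (13). By (14), $E[\tilde S\tilde S^T]\preceq I$.

Apply Lemma 7 to $\mathcal K=\Sigma^{1/2}P_0K_0$, for which $h_{\mathcal K}(\tilde Z)=h_{K_0}(Z)$. Since $\Sigma=(1+\eta)^{-1}P_0C_\xi^+P_0^T$, identity (3) gives

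$$\inf_bE\,h_{\mathcal K}(b+\Gamma)=(1+\eta)^{-1/2}\inf_bE\,h(b+Z_\xi)\ge(1+\eta)^{-1/2}w(K).$$

Let $\eta\to0$. ∎

Both ends of Proposition 3c) occur. In particular, its logarithm cannot be removed.

*Proposition 4:* Let the noise be standard Gaussian.

a) If $f(\theta)=|\theta|$ and $r\ge2$, then $r-1\le\mathcal R_{\rm val}\le w(K)\le r$.

b) Let $D=r+1\ge4$ be a power of two. Let $f(\theta)=\max_ia_i^T\theta$, where $a_1,\dots,a_D$ are affinely independent and sum to zero. Then $\mathcal R_{\rm val}\le7\sqrt D$, whereas $w(K)\ge c\sqrt{D\log D}$ for an absolute $c>0$.

*Proof:* a) Here $K$ is the unit ball, so $E|S|^2\le1+\eta$ in Lemma 6. Apply (13) to the components of $x/\sqrt{|x|^2+\epsilon}$ and sum. This gives

$$(r-1)\,E(|Z|^2+\epsilon)^{-1/2}\le\sqrt{1+\eta}.$$

Apply Jensen's inequality, and let $\epsilon,\eta\to0$.

b) Near the origin, each $g\in\mathcal N_n(M)$ satisfies $\sqrt n\,g(x/\sqrt n)=\max_i(a_i^Tx-\mu_i)$, with $\mu$ bounded. Let bars denote averages of coordinates. For $y\in\mathbb R^D$, let $x(y)$ solve $a_i^Tx=y_i-\bar y$ for all $i$.

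Measuring at $x(y)$ amounts to measuring $\max_i(y_i-\mu_i)$. The rescaled optimality gap at that point is

$$\max_i(y_i-\mu_i)-(\bar y-\bar\mu). \tag{15}$$

We can also measure the maximum over any block of indices, by temporarily setting the other $y_i$ to $-n^{1/4}$. In the following procedure this works with overwhelming probability.

Start with $y=0$. For $j=0,\dots,\log_2D-1$, partition the indices into consecutive blocks of size $2^j$. Estimate each block maximum from $\lceil n/s_j^2\rceil$ measurements, where $s_j=\sqrt{5D}\,2^{-j/3}$. Subtract the estimate from every $y_i$ in that block. At the end, return $x(y)/\sqrt n$. Since $\sum_j2^{-j/3}<4.9$, this uses at most $n$ measurements for large $n$.

After level $j$, the block maxima are independent centered Gaussian variables with a common standard deviation at most $s_j$. The maximum of two of them has mean at most $s_j/\sqrt\pi$. After level $0$, each $y_i-\mu_i$ has mean zero, and level $j+1$ lowers that mean by at most $s_j/\sqrt\pi$. At the end, the first term of (15) is the maximum of the last two blocks. Hence (15) has mean at most

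$$\sum_js_j/\sqrt\pi+o(1)<7\sqrt D .$$

To bound $w(K)$ from below, it suffices to consider designs on the vertices, since spreading mass increases covariance. Let their weights be $p_i$, and let $\epsilon_i\sim N(0,1/p_i)$ be independent. Weighted least squares of $\epsilon_i$ on $(1,a_i)$ fits exactly, and its slope has covariance $C_\xi^{-1}$. We may therefore take $a_i^TZ_\xi=\epsilon_i-\bar\epsilon$.

Choose $D/2$ indices with $p_i\le2/D$. For each of them, write $\epsilon_i$ as $\epsilon_i'\sim N(0,D/2)$ plus an independent centered variable. With probability $1/2$, let $I$ be the index that maximizes $\epsilon_i'$. Otherwise, choose $I$ uniformly among the other $D/2$ indices.

Then $I$ is uniform, so $Ea_I=0$. For every $b$,

$$Eh(b+Z_\xi)\ge E[a_I^TZ_\xi]=\tfrac12E\max_i\epsilon_i'\ge c\sqrt{D\log D}.\qquad∎$$

## VI. CONCLUSION

For subanalytic convex functions, neither differentiability nor curvature is needed to locate a minimizer at nearly the parametric rate. At a unique interior minimizer, the subdifferential decides which components can be estimated at the rate $n^{-1/2}$. Under Gaussian noise it also gives their exact local minimax mean square error, and not knowing the function costs nothing asymptotically.

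The exact constant for the optimality gap remains open. Proposition 4b) shows that it is not always the Gaussian width, since measurements taken on the kinks can outperform every design of Section IV. It would also be useful to attain the covariance $\sigma^2C_W^+$ with a two-measurement recursion that behaves well at moderate sample sizes.

## APPENDIX

*Proof of Lemma 7:* Write $h=h_{\mathcal K}$, $w=\inf_bEh(b+\Gamma)$, and $L=\max_{a\in\mathcal K}|a|$. For $a\in\mathcal K$ we have $h(x)\ge|a^Tx|/\lambda$. Since $E|a^T(b+\Gamma)|\ge\sqrt{2/\pi}\,|a|$, it follows that $L\le2\lambda w$.

Let $B_t$ be a Brownian motion independent of $(Z,S)$, and put $Y_t=tZ+B_t$ for $0\le t\le1$. Let $m_t$ and $A_t$ be the conditional mean and covariance of $Z$ given $Y_t$. By the filtering equation [16, Ch. 8], $m_t$ is a bounded continuous martingale with quadratic variation $A_t^2\,dt$.

Apply (13) to $\chi(z)\exp(-|y-tz|^2/(2t))$ for fixed $y$. This gives

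$$E[\nabla\chi(Z)\mid Y_t]=E[\chi(Z)(S-B_t)\mid Y_t].$$

Affine test functions then give $E[(Z-m_t)(S-B_t)^T\mid Y_t]=I$. By the conditional Cauchy–Schwarz inequality, $A_t$ is invertible and

$$EA_t^{-1}\preceq E[(S-B_t)(S-B_t)^T]\preceq2I .$$

Let $P_t$ be the spectral projection of $A_t$ onto the eigenvalues that are at least $1/4$. Then $I-P_t\preceq A_t^{-1}/4$, so $EP_t\succeq I/2$. Also, $A_t^2\succeq P_t/16$.

Take $R$ independent copies of this construction. The matrix Chernoff bound [20, Th. 1.1] applies to independent $d\times d$ matrices between $0$ and $I$ whose means sum to at least $\mu I$. It states that their sum dominates $\mu I/2$ except with probability at most $de^{-\mu/8}$. Hence, for each $t$, we have $\sum_jP_t^{(j)}\succeq RI/4$ except with probability at most $p=de^{-R/16}$.

The average $\bar m_t$ of the $R$ martingales has quadratic variation $\Sigma_t\,dt$, where

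$$\Sigma_t=R^{-2}\sum_j(A_t^{(j)})^2 .$$

With $\gamma=1/(8\sqrt R)$, it follows that $\Sigma_t\succeq\gamma^2I$ except with probability at most $p$.

Let $u(t,x)=Eh(x+\gamma\sqrt{1-t}\,\Gamma)$. For $t<1$, this function is smooth and convex in $x$, and

$$\partial_tu=-\frac{\gamma^2}{2}\operatorname{tr}\nabla^2u,\qquad\operatorname{tr}\nabla^2u\le\frac{L\sqrt d}{\gamma\sqrt{1-t}} .$$

The inequality follows from Gaussian integration by parts. Itô's formula gives

$$Eh(\bar m_1)-u(0,EZ)=\frac12\,E\int_0^1\operatorname{tr}\big[(\Sigma_t-\gamma^2I)\nabla^2u(t,\bar m_t)\big]\,dt\ge-\gamma pL\sqrt d .$$

Here we used that the integrand is nonnegative when $\Sigma_t\succeq\gamma^2I$, and is always at least $-\gamma^2\operatorname{tr}\nabla^2u$.

By homogeneity, $u(0,EZ)\ge\gamma w$. By Jensen's inequality, $Eh(\bar m_1)\le Eh(Z)$. Therefore

$$Eh(Z)\ge\gamma w\,(1-2\lambda p\sqrt d).$$

Taking $R=\lceil16\log(4d^{3/2}\lambda)\rceil$ makes the last factor at least $1/2$ and completes the proof. ∎

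## REFERENCES

[1] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin, "Stochastic convex optimization with bandit feedback," *SIAM J. Optim.*, vol. 23, 2013.

[2] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[3] P. Bizeul and B. Klartag, "Distances between non-symmetric convex bodies: Optimal bounds up to polylog factors," preprint, 2025.

[4] D. Davis, D. Drusvyatskiy, and L. Jiang, "Asymptotic normality and optimality in nonsmooth stochastic approximation," *Ann. Statist.*, vol. 52, 2024.

[5] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[6] J. C. Duchi and F. Ruan, "Asymptotic optimality in stochastic optimization," *Ann. Statist.*, vol. 49, 2021.

[7] R. Eldan and J. Lehec, "Bounding the norm of a log-concave vector via thin-shell estimates," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 2116. Springer, 2014.

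[8] V. Fabian, "Stochastic approximation of minima with improved asymptotic speed," *Ann. Math. Statist.*, vol. 38, 1967.

[9] H. Fokkema, D. van der Hoeven, T. Lattimore, and J. J. Mayo, "Online Newton method for bandit convex optimisation," in *Proc. Conf. Learning Theory*, 2024.

[10] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[11] Y. He, M. C. Fu, and S. I. Marcus, "Convergence of simultaneous perturbation stochastic approximation for nondifferentiable optimization," *IEEE Trans. Automat. Contr.*, vol. 48, 2003.

[12] D. V. Hinkley, "Inference about the intersection in two-phase regression," *Biometrika*, vol. 56, 1969.

[13] J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson, "An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits," in *Adv. Neural Inf. Process. Syst.*, 2020.

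[14] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Ann. Math. Statist.*, vol. 23, 1952.

[15] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[16] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. Springer, 2001.

[17] B. T. Polyak and A. B. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," *Probl. Inf. Transm.*, vol. 26, 1990.

[18] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[19] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Automat. Contr.*, vol. 37, 1992.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[21] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

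[22] "Stochastic convex optimization with one-point feedback: Breaking the cubic barrier on every convex body," preprint, arXiv:2612.49284.
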